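# The Worst-Case Price of Choosing a Tempering Schedule for Test-time Diffusion Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Tempered Sequential Monte Carlo (SMC) aligns a diffusion model with a reward at test time, but a good tempering schedule is not known in advance. We determine the worst-case cost of this ignorance. Let the reward lie in $[0,R]$, let $\alpha$ be the KL coefficient and $\beta=R/\alpha$, and let the sampler have $T$ steps, where $\beta$ is large and $\beta^2\le T\le e^{c_0\beta}$ for a small constant $c_0$. An algorithm sees the reward only at the denoised estimates of its own particles. It must hit any set of target probability at least one half with probability at least one half. Relative to the second-moment cost of the best monotone schedule with unguided proposals, the optimal particle overhead is $e^{\beta/4}T^{O(1)}$ for one run that picks one temperature per step, however adaptively. For a portfolio of such runs that do not communicate, it is $\exp(\Theta(\beta^{1/3}\log^{2/3}T))$. For one run that may resample with arbitrary probabilities, it is $\Theta(\sqrt\beta)$, attained by a rule that uses all temperatures at once and needs no tuning. The lower bounds use Gaussian data, exact scores and specially constructed smooth rewards. They allow gradient guidance and adaptive resampling.

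## 1 Introduction

Test-time alignment samples from a pre-trained diffusion model tilted by $\exp(r/\alpha)$, without changing the model's weights. Diffusion Alignment as Sampling (DAS; Kim, Kim and Park, 2025) does this with SMC. It scores each particle by the reward of its denoised estimate and multiplies the score by an inverse temperature $\lambda_t$ that rises from 0 to 1.

Kim et al. prove that tempering does not increase an upper bound on the asymptotic variance. That result does not say which schedule to use. Their experiments compare exponential schedules with a rule based on the effective sample size (ESS), and find similar performance. This raises the question of whether some better rule is always nearly as good as the best schedule in hindsight.

We show that no rule using one temperature per step has this property, and we find how close such rules can get. The obstacle is that two groups of particles may both be worth keeping while every temperature starves one of them. Restarting helps more than one might expect, but the overhead stays superpolynomial in $\beta$. Mixing temperatures within a run removes the obstacle.

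Our contributions, in the access model and parameter range of Section 3.1, are:

- We construct instances on which the right schedule needs $T^{O(1)}$ particles, while every adaptive choice of temperature needs $e^{\beta/4}T^{-O(1)}$. An explicit rule matches the exponent $1/4$.
- We show that the optimal overhead of non-communicating runs is $\exp(\Theta(\beta^{1/3}\log^{2/3}T))$. The matching portfolio guarantees hitting sets of large target probability, rather than accurate sampling.
- We give a schedule-free sampler that competes with every schedule at overhead $O(\sqrt\beta)$, and prove that no selection rule does better in the worst case.

## 2 Related Work

### 2.1 SMC for Diffusion Alignment

Wu et al. (2023) and Singhal et al. (2025) also build SMC potentials from denoised estimates. Zhu and Lu (2026), Golowich et al. (2026) and Strasman et al. (2026) give finite-particle guarantees for a given sequence of potentials. Our benchmark and the martingale argument for Proposition 3 follow the form of the bound of Golowich et al., which sums square roots of $\chi^2$-divergences.

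Zhu and Lu prove exponential lower bounds when the intermediate reward model is inaccurate. Golowich et al. prove a nearly logarithmic lower bound for myopic particle methods when it is accurate within a constant factor. Oh, Kim and Lee (2026) argue that tempering cannot overcome a poor initial population. Our lower bounds concern a different situation: an efficient schedule exists, and the whole difficulty is finding it. We know of no earlier bounds on this cost.

### 2.2 Choosing and Mixing Temperatures

Dandapanthula and Boffi (2026) derive a damping schedule that corrects plug-in guidance for isotropic Gaussian data and quadratic rewards. Le Fay, Chopin and Vihola (2026) analyze tempering for SMC samplers with MCMC moves.

Protecting several sampling distributions at once is an old idea, used in defensive mixtures (Hesterberg, 1995) and flat-histogram growth algorithms (Prellberg and Krawczyk, 2004). Our envelope rule is the normalized maximum likelihood distribution of Shtarkov (1987), applied to the tempered particle weights. Our portfolio optimizes a Chernoff bound, as in the entropic value-at-risk of Ahmadi-Javid (2012). These ingredients are known. The contribution here is the three matching pairs of bounds.

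## 3 Choosing the Temperature at Test Time

### 3.1 Problem Setup: Competing with the Best Schedule

We count steps in sampling order, the reverse of Kim et al. The pre-trained sampler is a Markov chain $X_0,\dots,X_T$, where $X_0$ is a dummy state and $X_1$ is the initial noise. Let $\hat x_t$ be the Tweedie estimate at step $t$, with $\hat x_T$ the generated sample. The *signal* is
$$s_t=r(\hat x_t)/\alpha\in[0,\beta],\qquad s_0=0 .$$
Write $p_t$ for the law of $X_t$, and define
$$Z_t(\lambda)=\mathbb E e^{\lambda s_t},\qquad \pi_t^\lambda=\frac{p_te^{\lambda s_t}}{Z_t(\lambda)},\qquad Z=Z_T(1),\qquad h_t=\frac{\mathbb E[e^{s_T}\mid X_t]}{Z}.$$
The target is $\nu=\pi_T^1$.

**Particle algorithms.** A run starts with $N$ particles of weight $1/N$. At each $t<T$ it picks positive probabilities $\rho^1,\dots,\rho^N$ and resamples $N$ ancestors. A copy of particle $i$ gets weight $w_t^i/(N\rho^i)$ and takes one step of the chain. A sample is drawn from the final particles with probabilities proportional to $w_T^ie^{s_T^i}$. Put
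$$\hat Z_t(\lambda)=\sum_iw_t^ie^{\lambda s_t^i},\qquad \hat\psi_t=\log\hat Z_t,\qquad W_t^i(\lambda)=\frac{w_t^ie^{\lambda s_t^i}}{\hat Z_t(\lambda)} .$$
DAS takes $\rho=W_t(\lambda_t)$ for a *schedule* $0=\lambda_0=\lambda_1\le\dots\le\lambda_T=1$.

**Benchmark.** The cost of a schedule is
$$\mathcal C(\lambda)=\Big(\sum_{t=1}^T\sqrt{C_t}\Big)^2,\qquad C_t=Z_{t-1}(\lambda_{t-1})\,\mathbb E\big[e^{-\lambda_{t-1}s_{t-1}}h_t^2\big].$$
Let $\mathcal C^*$ be its minimum over schedules. Proposition 3 shows that $O(\mathcal C(\lambda))$ particles suffice for DAS. The sum $\sum_t(C_t-1)$ is the usual asymptotic relative variance of the unguided SMC estimate of $Z$ (Chopin and Papaspiliopoulos, 2020).

**Classes of algorithms.** An algorithm knows the model, $R$ and $\alpha$. It sees the reward and its gradient only at the Tweedie estimates of its own particles.

- A *selection rule* chooses $\rho$ as any randomized function of the history of its run.
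- A *tempering rule* is a selection rule with $\rho=W_t(\lambda)$, for one real $\lambda$ chosen anew at each step. Fixed schedules and ESS-adaptive tempering are examples.
- A *portfolio* is a collection of runs of tempering rules, none of which sees the others. A grid search over schedules is an example.

Our algorithms use the pre-trained kernel and multinomial resampling at every step. Our lower bounds allow three further freedoms:

1. Resampling may be skipped at any step.
2. Any unbiased resampling scheme may be used, provided the number of offspring of each set of particles has variance at most its mean. This includes multinomial resampling. It also includes the SSP scheme used by DAS, whose offspring counts are negatively associated and each take two consecutive values (Gerber et al., 2019).
3. Any proposal may be used that equals the pre-trained kernel where $\nabla s_t=0$. This includes the guided proposal of DAS.

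**Overhead.** An algorithm *covers* the target if, for each set $A$ with $\nu(A)\ge1/2$, some final particle lies in $A$ with probability at least $1/2$. The *overhead* of a class is the infimum of all $\Gamma$ with the following property. For every $c\ge1$, some member of the class with at most $\Gamma c$ particles in total covers the target on every instance with $\mathcal C^*\le c$.

The lower bounds and Theorem 1 assume
$$\beta\ge\beta_0,\qquad \beta^2\le T\le e^{c_0\beta},\tag{1}$$
where $\beta_0$ is a sufficiently large and $c_0>0$ a sufficiently small absolute constant.

### 3.2 Limitations of Online Selection

**Proposition 1 (One Temperature per Step).** Assume (1). Let $(N_0,\varepsilon_0)$ be either

- (a) $\big(T^{-8}e^{\beta/4},\;T^{-1/3}\big)$, or
- (b) $\big(e^{\beta/(128k^2)},\;T^{-k/3}\big)$, for an integer $1\le k\le\beta/(120\log T)$.

There is a DDPM sampler with the exact score of a Gaussian on $\mathbb R^T$, and a finite family of smooth rewards in $[0,R]$, such that:

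1. Every reward in the family has $\mathcal C^*\le T^{31}$ and $\nu(r=R)\ge0.99$. With the right schedule and $T^{33}$ particles, DAS with multinomial resampling has total variation error at most $1/T$, with or without guidance.
2. For a uniformly random reward in the family, any tempering rule with at most $N_0$ particles ends with a particle of positive reward with probability at most $\varepsilon_0$.

*proof.* See Appendix B.4.

The construction repeatedly presents three groups of paths with equally spaced signals. The middle group is a decoy, and is much more probable than the geometric mean of the outer two. Any temperature that keeps both outer groups alive must then give the decoy more than $N$ particles. The rule has to abandon one outer group before it learns which one matters.

In part (b), the right schedule rises by $1/(2k)$ at each of $k$ hidden times. Each rise can use a signal gap of order $\beta/k$. So a run either spends $e^{\Omega(\beta/k^2)}$ particles or guesses the $k$ times. Balancing $\beta/k^2$ against $k\log T$ gives the cube root.

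**Proposition 2 (Arbitrary Selection).** Assume (1). The overhead of selection rules is at least $\lfloor\sqrt\beta/2\rfloor/200$.

*proof.* See Appendix B.5.

### 3.3 Matching Algorithms

#### 3.3.1 Single Runs: Balanced Temperature and Envelope

Consider the following two rules:
$$\text{balanced:}\quad \rho=W_t\Big(1-\frac{\hat\psi_t(1)-\hat\psi_t(0)}{\beta}\Big),\qquad\qquad \text{envelope:}\quad\rho^i\propto\max_{0\le\lambda\le1}W_t^i(\lambda).$$
The first is a tempering rule. The second solves a one-dimensional concave maximization for each particle. Neither needs additional network evaluations.

**Proposition 3 (Oracle Inequality).** Fix any instance, any $T$ and any schedule $\lambda$. Let $\Gamma=1$ for DAS with this schedule, $\Gamma=e^{\beta/4}$ for the balanced rule, and $\Gamma=1+\sqrt\beta/2$ for the envelope rule. Then the law of the output is within $\frac12\sqrt{\Gamma\mathcal C(\lambda)/N}$ of $\nu$ in total variation. The run covers the target if $N\ge16\,\Gamma\mathcal C(\lambda)$.

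*proof.* See Appendix A.2.

The two rules do not depend on $\lambda$, so their guarantees hold with $\mathcal C^*$. Appendix A.2 also extends them to compete with guided DAS.

#### 3.3.2 Portfolios: Chernoff Temperatures

Fix an integer $k\ge1$, and put $a_i=(i/k)^2$. The portfolio has one run for each pair of nondecreasing sequences $(i_t)_{t<T}$ and $(n_t)_{t<T}$ in $\{0,\dots,k\}$. The first sequence guesses the schedule. The second guesses how rare the useful paths have become.

At step $t$, the run uses temperature 0 if $i_t=0$ or $n_t=0$. Otherwise it uses
$$\ell_t\in\arg\min\Big\{\frac{\beta a_{n_t}+\hat\psi_t(\ell)}{\ell}\;:\;a_{i_t}\le\ell\le\min(a_{i_t+1},1)\Big\}.\tag{2}$$
With this choice, the errors of the two guesses multiply. That is why the loss below is $\beta/k^2$, whereas rounding the schedule to a grid gives $\beta/k$.

**Proposition 4 (Portfolio).** For all $\beta,T,k$ and $c\ge1$, this portfolio covers the target on every instance with $\mathcal C^*\le c$, using at most
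$$2^{17}\,T^4\,(T+1)^{3k}\,e^{4\beta/k^2}\,c$$
particles in total.

*proof.* See Appendix A.3.

#### 3.3.3 Optimal Overheads

**Theorem 1.** Under (1), the overheads are as follows.

| Class | Overhead |
|---|---|
| One tempering rule | between $T^{-39}e^{\beta/4}$ and $17e^{\beta/4}$ |
| Portfolio of tempering rules | $\exp\big(\Theta(\beta^{1/3}\log^{2/3}T)\big)$ |
| One selection rule | $\Theta(\sqrt\beta)$ |

*proof.* The first row follows from Propositions 1(a) and 3, and the third from Propositions 2 and 3.

For the second row, take $k=\lfloor(\beta/\log T)^{1/3}\rfloor$. Then $k$ is large when $c_0$ is small, and $\beta/k^2=\Theta(k\log T)$. Proposition 4 gives the upper bound.

A portfolio with at most $T^{k/128}\le e^{\beta/(128k^2)}$ particles has at most that many runs, and Proposition 1(b) applies to each. Averaged over the family, it hits $\{r=R\}$ with probability at most $T^{k/128-k/3}<1/2$. It therefore fails on some member, so the overhead is at least $T^{k/128-31}$. ∎

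## 4 Conclusions

In the worst case, better rules for picking one temperature cannot reduce the overhead of DAS below $e^{\beta/4}$, up to powers of $T$. Non-communicating restarts reduce it to a stretched exponential. Resampling from the envelope of all temperatures reduces it to the optimal order $\sqrt\beta$.

The hard rewards are specially constructed and have very large Lipschitz constants, and our numerical constants are not optimized. The results therefore do not contradict the robustness that Kim et al. observe on image rewards. The lower bounds do not cover algorithms that query the reward away from their particles. The portfolio lower bound does not cover runs that learn from earlier runs.

## Reproducibility Statement

The paper has no experiments. The algorithms are specified in Section 3.3, and the appendices contain complete proofs.

## A Proofs of the Upper Bounds

### A.1 A Martingale Identity

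Let $f$ be a bounded function of the path, and let $f_t=\mathbb E[f\mid X_{0:t}]$. Put $M_t=\sum_iw_t^if_t^i$, where $f_t^i$ is $f_t$ evaluated on the ancestral path of particle $i$.

Given the past and the choice of $\rho$, the variable $M_{t+1}$ is a sum of $N$ i.i.d. terms with mean $M_t/N$. So $M_t$ is a martingale, and
$$\operatorname{Var}(M_{t+1}\mid\text{past})\le\frac1N\sum_i\frac{(w_t^i)^2}{\rho^i}\,\mathbb E[f_{t+1}^2\mid\text{path of }i].\tag{3}$$
In particular, weighted particle sums are unbiased, however $\rho$ is chosen.

### A.2 Proof of Proposition 3

We first show that each rule satisfies
$$\rho^i\ge W_t^i(\lambda_t)/\Gamma\quad\text{for all }i,t.\tag{4}$$
This is trivial for DAS. For the other two rules, let $\phi(u)=\hat\psi_t(u)-\hat\psi_t(0)$. This function is convex, with $\phi(0)=0$ and $0\le\phi'\le\beta$.

*Balanced rule.* Its temperature $\ell\in[0,1]$ satisfies $\phi(1)=\beta(1-\ell)$. For $u\in[0,1]$,
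$$\log\frac{W_t^i(u)}{W_t^i(\ell)}=(u-\ell)s_t^i-\phi(u)+\phi(\ell).$$
If $u\le\ell$, this is at most $\phi(\ell)$. If $u\ge\ell$, it is at most $(u-\ell)\beta-\phi(u)+\phi(\ell)$, which is nondecreasing in $u$ and equals $\phi(\ell)$ at $u=1$. By convexity, $\phi(\ell)\le\ell\phi(1)=\beta\ell(1-\ell)\le\beta/4$.

*Envelope rule.* We have $\partial_uW_t^i=W_t^i\,(s_t^i-\phi')$, and these derivatives sum to zero over $i$. Also, $\phi''$ is the variance of the signal under $W_t(u)$. Two applications of Cauchy–Schwarz give
$$\sum_i\max_uW_t^i(u)\le1+\frac12\int_0^1\sum_iW_t^i\,|s_t^i-\phi'|\,du\le1+\frac12\int_0^1\sqrt{\phi''}\,du\le1+\frac{\sqrt\beta}2 .$$
This proves (4).

Now take $f=h_T1_A(X_T)$, so that $0\le f_t\le h_t$ and $M_0=\nu(A)$. By (3) and (4),
$$\operatorname{Var}(M_{t+1}\mid\text{past})\le\frac\Gamma N\,\hat Z_t(\lambda_t)\sum_iw_t^ie^{-\lambda_ts_t^i}\,\mathbb E[h_{t+1}^2\mid X_t^i].$$
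Take square roots and expectations. Cauchy–Schwarz and unbiasedness give $\mathbb E|M_{t+1}-M_t|\le\sqrt{\Gamma C_{t+1}/N}$. Hence
$$\mathbb E|M_T-\nu(A)|\le\sqrt{\Gamma\mathcal C(\lambda)/N}.\tag{5}$$
If no final particle lies in $A$, then $M_T=0$. So (5) gives the coverage claim.

Let $\hat\nu$ be the final normalized particle measure, and let $\hat Z=\hat Z_T(1)$. By unbiasedness,
$$\nu(A)-\mathbb E\hat\nu(A)=\mathbb E\big[(\hat Z/Z-1)\hat\nu(A)\big]\le\tfrac12\mathbb E|\hat Z/Z-1| .$$
Applying (5) to the whole space finishes the proof. ∎

**Guided proposals.** If a proposal $Q$ replaces the pre-trained kernel $P$, the weights gain a factor $dP/dQ$. The same factor enters the expectations in (3) and in $C_t$, and the proof is otherwise unchanged.

DAS proposes from $\mathcal N(\mu+u\sigma^2\nabla s,\sigma^2I)$ for some $u\in[0,1]$. The pointwise maximum of these densities over $u$ has integral $1+\sigma\|\nabla s\|/\sqrt{2\pi}$. Suppose $\|\nabla s\|\le L/\alpha$, and propose from the normalized maximum. Then both rules compete with guided DAS under every schedule, with $\Gamma$ multiplied by $1+\max_t\sigma_tL/(\alpha\sqrt{2\pi})$.

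### A.3 Proof of Proposition 4

Let $\lambda$ be a schedule with $\mathcal C(\lambda)\le c$, and let $\nu(A)\ge1/2$. Let $q$ be the path law with density $h_T$ relative to the pre-trained chain. Put
$$y_t=\lambda_ts_t-\log Z_t(\lambda_t),\qquad \bar h_t=\max_{u\le t}h_u .$$

**Step 1: typical target paths.** We have $C_{t+1}=\mathbb E_q[h_{t+1}e^{-y_t}]$ and $\sum_tC_t\le c$. So, outside a set of $q$-probability $1/8$, we have $h_{t+1}\le8ce^{y_t}$ for all $t$.

Under $q$, the process $1/h_t$ is a positive martingale. Apply Doob's maximal inequality from each of the $T$ starting times. Outside another set of probability $1/8$, we get $\bar h_t\le8Th_t$ for all $t$.

Thus, on an event $G$ with $q(G)\ge3/4$,
$$D_t:=\log\frac{\bar h_{t+1}}{512T^2c}\le y_t-\log(8T)\le\beta\lambda_t\qquad(0\le t<T).\tag{6}$$

**Step 2: choice of a run.** Set
$$i_t=\big\lfloor k\sqrt{\lambda_t}\big\rfloor,\qquad n_t=\Big\lfloor k\sqrt{\max(D_t,0)/\beta}\Big\rfloor .$$
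Both sequences are nondecreasing, and $n_t\le i_t$ on $G$. Only $(n_t)$ depends on the path.

There are at most $(T+1)^k$ nondecreasing sequences. So $(n_t)$ is constant on some event $E\subset G\cap\{X_T\in A\}$ with $q(E)\ge(T+1)^{-k}/4$. Consider the run indexed by this pair of sequences.

Let $\tau$ be the first $t<T$ at which $\hat Z_t(\lambda_t)>8TZ_t(\lambda_t)$ or $\hat Z_t(0)>8T$. Put $\tau=T$ if there is none. By unbiasedness and Markov's inequality, $\mathbb P(\tau<T)\le1/4$.

**Step 3: the run protects $E$.** We claim that, for $t<\tau$ and every path in $E$, the temperature $\ell_t$ of this run satisfies
$$\ell_ts_t-\hat\psi_t(\ell_t)\ge D_t-4\beta/k^2-\log(8T).\tag{7}$$
If $n_t=0$, then $\ell_t=0$ and $D_t<\beta/k^2$, so (7) follows from $\hat Z_t(0)\le8T$.

Otherwise, let $D=\beta a_{n_t}$, and let $z$ be the minimum value in (2). The temperature $\lambda_t$ is feasible in (2), so $\lambda_tz\le D+\hat\psi_t(\lambda_t)$. By (6) and $t<\tau$, we also have $\lambda_ts_t\ge D_t+\hat\psi_t(\lambda_t)$. Therefore
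$$\ell_ts_t-\hat\psi_t(\ell_t)=D+\ell_t(s_t-z)\ge D+\frac{\ell_t}{\lambda_t}(D_t-D).$$
The two guesses satisfy
$$\frac{\ell_t}{\lambda_t}\ge1-\frac2{i_t+1},\qquad 0\le D_t-D\le\frac{\beta(2n_t+1)}{k^2}\le\frac{2\beta(i_t+1)}{k^2}.$$
This proves (7).

**Step 4: second moment.** Apply Appendix A.1 with $f=h_T1_E$. Then $0\le f_{t+1}\le h_{t+1}$, and $f_{t+1}$ is positive only on prefixes of paths in $E$. Since $w_t^i/\rho^i=e^{\hat\psi_t(\ell_t)-\ell_ts_t^i}$, inequality (7) gives, for $t<\tau$,
$$\frac{w_t^i}{\rho^i}\,f_{t+1}\le K:=4096\,T^3c\,e^{4\beta/k^2}.$$
By (3), the conditional variance is at most $KM_t/N$. Hence $\operatorname{Var}M_\tau\le TKq(E)/N$, while $\mathbb EM_\tau=q(E)$.

Take $N=\lceil16TK(T+1)^k\rceil$. Chebyshev's inequality gives $\mathbb P(M_\tau=0)\le1/4$. So, with probability at least $1/2$, we have $\tau=T$ and $M_T>0$, and then a final particle lies in $A$. The portfolio has at most $(T+1)^{2k}$ runs, which gives the stated total. ∎

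## B Proofs of the Lower Bounds

### B.1 Lemmas

An *ideal family* is a finite family of signal processes $s_t^J(U_1,\dots,U_t)\in[0,\beta]$, indexed by $J$, where the $U_t$ are i.i.d. uniform on $(0,1)$. Each signal must be constant on the cells of a finite product partition into intervals, and the partition is the same for all $J$. A rule may see all the randomness of its particles so far, together with their signals, but it does not know $J$.

**Lemma 1 (Embedding).** Given an ideal family and $\delta>0$, there is one DDPM sampler with the exact score of a Gaussian on $\mathbb R^T$, and there are smooth rewards $r^J\in[0,R]$, with the following properties.

1. Any run with $N$ particles, guided or not, can be coupled to the corresponding ideal run so that they agree with probability at least $1-NT\delta$.
2. As $\delta\to0$, each $C_t$ converges to its ideal value, and so does the target probability of $\{s_T=\beta\}$ whenever the ideal final signal takes only the values $0$ and $\beta$.

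*proof.* Take noise levels $\tau_t=\epsilon^t$ and data $\mathcal N(0,\operatorname{diag}(\tau_1^2,\dots,\tau_T^2))$. Use standard Gaussian innovations $\xi_t\in\mathbb R^T$. In variance-exploding coordinates, the sampler starts from $X_1=\tau_1\xi_1$, and
$$X_{t,i}=\frac{\tau_i^2+\tau_t^2}{\tau_i^2+\tau_{t-1}^2}X_{t-1,i}+\sigma_t\xi_{t,i},\qquad \hat x_{t,i}=\frac{\tau_i^2}{\tau_i^2+\tau_t^2}X_{t,i}.$$
Here $\sigma_t=\tau_t\sqrt{1-\epsilon^2}$ for $t\ge2$, and we put $\sigma_1=\tau_1$. It follows that
$$z_{t,i}:=\frac{2\hat x_{t,i}}{\tau_i}=\sum_{u\le t}\frac{\sigma_u}{\tau_u}\,\frac{2\tau_i\tau_u}{\tau_i^2+\tau_u^2}\,\xi_{u,i}.$$
As $\epsilon\to0$, the coefficient tends to $1\{u=i\}$. Thus $z_t\to(\xi_{1,1},\dots,\xi_{t,t},0,\dots,0)$, uniformly over bounded innovations.

Put $U_t=\Phi(\xi_{t,t})$, where $\Phi$ is the standard normal distribution function. Choose a compact set $S\subset\mathbb R$ of Gaussian measure at least $1-\delta/T$ that avoids $0$ and the preimages under $\Phi$ of the partition endpoints. For a cell $I_1\times\dots\times I_t$, form the compact set
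$$\prod_{i\le t}\big(S\cap\Phi^{-1}(I_i)\big)\times\{0\}^{T-t}.$$
Over all cells and all $t\ge1$, these sets are pairwise disjoint. Choose smooth bump functions with values in $[0,1]$ and disjoint supports, each equal to 1 near one of these sets. Define $r^J$, as a function of $z$, to be the sum of the bumps, each multiplied by $\alpha$ times the signal of its cell.

Take $\epsilon$ small. Along any path whose innovations lie in $S^T$, the signal then equals the ideal signal and its gradient vanishes. Guidance is inactive on such paths. A run draws $NT$ innovations, each outside $S^T$ with probability at most $\delta$. This proves the first claim.

For the second claim, the signals of a single path equal the ideal ones with probability at least $1-T\delta$. By the Markov property, $h_t$ is a conditional expectation given $\xi_{1:t}$. All quantities are bounded in terms of $\beta$, so bounded convergence applies. ∎

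The same proof works with exact reverse kernels in place of DDPM steps. Take data variances $v_i=\tau_{i-1}\tau_i$. Then $\hat x_{t,i}/\sqrt{v_i}$ is a Gaussian martingale whose variance $v_i/(v_i+\tau_t^2)$ tends to $1\{t\ge i\}$.

**Lemma 2 (Cost of a Single Track).** Let $E_0\supset\dots\supset E_T$ be events, with $E_0$ certain and $E_t$ determined by the first $t$ steps. Write $P_t=\mathbb P(E_t)$. Suppose that:

- $s_t$ is constant on $E_t$;
- $\mathbb P(E_T\mid U_{1:t})=1_{E_t}P_T/P_t$;
- $s_T=\beta1_{E_T}$ and $P_T\ge e^{-\beta/2}$.

Then $\nu(E_T)\ge1-e^{-\beta/2}$, and
$$C_t\le2+\frac{2}{\mathbb P(E_t\mid E_{t-1})\;\pi_{t-1}^{\lambda_{t-1}}(E_{t-1})}.$$

*proof.* We have $Z\ge e^\beta P_T\ge e^{\beta/2}$, and $\nu(E_T^c)\le1/Z$. Also $h_t\le1/Z+1_{E_t}/P_t$, so $h_t^2\le2/Z^2+2\cdot1_{E_t}/P_t^2$.

The first term contributes at most $2e^\beta/Z^2\le2$ to $C_t$. The second contributes $2Z_{t-1}(\lambda_{t-1})e^{-\lambda_{t-1}s}/P_t$, where $s$ is the value of $s_{t-1}$ on $E_{t-1}$. This equals the stated fraction. ∎

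### B.2 The Hard Family

Fix integers $k,\ell\ge1$, a baseline $b\ge0$, and equally spaced temperatures $0\le\theta_0<\dots<\theta_k=1$ with spacing $\Delta$. Put $m=\lceil\sqrt T\rceil$. Assume $k\ell\le\beta/2$ and $b+2\ell\le\beta$. By (1), we then have $km\ell\le T-2$. The hidden index is $J\in\{1,\dots,m\}^k$.

Step 1 has signal 0, and all paths are *active* after it. Then come $k$ consecutive stages. Stage $i$ consists of $J_i$ slots of $\ell$ steps each.

In the first step of a slot, each active path takes a type $g\in\{0,1,2\}$ or is *dropped*. In later steps of the slot, it either keeps its type or is dropped. A dropped path has signal 0 forever. The transition probabilities are chosen so that, in stage $i$, an initially active path has type $g$ after $u\ge1$ steps of the slot with probability $\mu_g(u)$:

| Type $g$ | $\mu_g(u)$ | Signal |
|---|---|---|
| 0 | $1-2/T$ | $b$ |
| 1 | $T^{-1}e^{-\theta_{i-1}u}$ | $b+u$ |
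| 2 | $T^{-14}e^{-(\theta_{i-1}+\theta_i)u}$ | $b+2u$ |

These probabilities are nonincreasing in $u$ and sum to at most 1. So they can be realized by comparing $U_t$ with thresholds.

The first $J_i-1$ slots of stage $i$ are *waiting* slots. After a waiting slot, the paths of type 0 are the active ones. The last slot is a *climbing* slot, after which the paths of type 2 are the active ones. In both cases the other two types are dropped at the next step. Paths that are active after stage $k$ are *winners*, and have signal $\beta$ at all remaining steps.

Let $E_t$ be the event that a path can still win after step $t$.

**Lemma 3 (The Right Schedule Is Cheap).** Suppose that $\mathbb P(E_T)\ge e^{-\beta/2}$. Suppose also that, at the start of each slot, the probability $P$ of being active satisfies $Pe^{\theta_0b}\ge1/8$. Then $\mathcal C^*\le165\,T^{30}$.

*proof.* Use temperature $\theta_{i-1}$ in the waiting slots of stage $i$, temperature $\theta_i$ in its climbing slot, and 1 after the last stage. With $\lambda_0=\lambda_1=0$, this is a schedule.

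At step $u$ of a slot, divide all tempered masses by $Pe^{\lambda b}$. The dropped paths then have mass at most 8.

- In a waiting slot, type 0 has mass at least $1/2$, and each type has mass at most 1.
- In a climbing slot, type 2 has mass $T^{-14}e^{\Delta u}$, and each type has mass at most $e^{\Delta u}$.

In both cases $\pi_t^{\lambda_t}(E_t)\ge T^{-14}/11$. This also holds for $t\le1$, and it holds after the last stage by Lemma 2's assumption $\mathbb P(E_T)\ge e^{-\beta/2}$.

Finally, $\mathbb P(E_t\mid E_{t-1})\ge T^{-14}e^{-2}$. Lemma 2 gives $C_t\le165\,T^{28}$. ∎

### B.3 One Temperature Cannot Keep Both Options

**Lemma 4.** Run any tempering rule with $N\le e^{\Delta\ell/2}$ particles. Given the history before a slot, the probability that types 0 and 2 are both present at the end of the slot is at most $1/m$.

*proof.* We may assume that some particle is active at the start of the slot. Let $w$ be the total weight of the active particles at that time.

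After resampling at temperature $\lambda$, a copy of a particle with signal $s$ has weight $\hat Z(\lambda)e^{-\lambda s}/N$. So particles with the same signal history have the same weight. Let $\omega_g(u)$ be the common weight of type $g$ after step $u$ of the slot. If no such particle exists, let it be the weight that one would have. We claim that
$$\omega_1(u)^2=\omega_0(u)\,\omega_2(u).\tag{8}$$
At $u=1$, the three weights are equal. Resampling at any temperature gives (8), because the three signals are equally spaced. Skipping a resampling leaves the weights unchanged.

Let $n_g(u)$ count the particles of type $g$, and put
$$Y_g(u)=\frac{n_g(u)\,\omega_g(u)}{w\,\mu_g(u)},\qquad Y_g(0)=1 .$$
Let $e_g$ be the mean of $n_g(u)$, given the past and the rule's decision at step $u$. Unbiased resampling gives
$$e_g=Y_g(u-1)\,\frac{w\,\mu_g(u)}{\omega_g(u)} .$$
So each $Y_g$ is a nonnegative martingale. The conditional variance of $n_g(u)$ is at most $e_g$, because the property "variance at most mean" is preserved by independent thinning.

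By (8) and the table in Appendix B.2, whenever $Y_0(u-1)$ and $Y_2(u-1)$ are positive,
$$e_1=\frac{\mu_1(u)}{\sqrt{\mu_0(u)\mu_2(u)}}\;Y_1\sqrt{\frac{e_0e_2}{Y_0Y_2}}\;\ge\;T^6e^{\Delta u/2}\,Y_1\sqrt{\frac{e_0e_2}{Y_0Y_2}},\tag{9}$$
where each $Y_g$ is evaluated at $u-1$.

Put $F=4T$. By Doob's inequality, $Y_0$ or $Y_2$ exceeds $F$ during the slot with probability at most $2/F$. Call step $u$ *regular* if, just before it,
$$0<Y_0,Y_2\le F,\qquad Y_1\ge1-\frac{u-1}{2\ell}.$$
At a regular step there are two cases.

- If $\min(e_0,e_2)\le1/F$, then types 0 and 2 both survive the step with probability at most $1/F$.
- Otherwise, (9) gives $e_1\ge T^4e^{\Delta u/2}/32$. For $u=\ell$ this exceeds $N$, which is impossible. For $u<\ell$, Chebyshev's inequality gives
$$\mathbb P\Big(n_1(u)<\big(1-\tfrac1{2\ell}\big)e_1\Big)\le\frac{4\ell^2}{e_1}\le\frac{128}{T^2}\le\frac1F .$$
Outside this event, $Y_1(u)\ge1-u/(2\ell)$.

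Suppose now that both types survive the slot, and that $Y_0,Y_2$ never exceed $F$. Take the first $u$ such that $Y_1(u)<1-u/(2\ell)$ or $u=\ell$. This step is regular, and one of the two events of probability at most $1/F$ occurs at it. The total probability is therefore at most $(2+\ell)/F\le\ell/T\le1/m$. ∎

**Lemma 5.** For uniformly random $J$, a tempering rule with $N\le e^{\Delta\ell/2}$ particles ends with a winner with probability at most $(2/m)^k$.

*proof.* Condition on $J_1,\dots,J_{i-1}$ and on the run up to the start of stage $i$. The index $J_i$ is still uniform.

Using the same randomness, continue a reference run in which the next $m$ slots are all waiting slots of stage $i$. Let $A_j$ and $B_j$ be the events that type 0 and type 2, respectively, are present at the end of slot $j$ of the reference run. Let $A_0$ be the event that some particle is active at the start of the stage.

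If $J_i=j$, the true run agrees with the reference run through the end of slot $j$, because the signals agree until then. So the true run has an active particle after stage $i$ exactly when $B_j$ occurs.

Since $A_j\cup B_j\subset A_{j-1}$, the events $A_{j-1}\setminus A_j$ are disjoint, and Lemma 4 gives
$$\sum_{j=1}^m\mathbb P(B_j)\le\sum_{j=1}^m\mathbb P(A_{j-1}\setminus A_j)+\sum_{j=1}^m\mathbb P(A_j\cap B_j)\le2 .$$
Each stage is thus passed with conditional probability at most $2/m$. ∎

### B.4 Proof of Proposition 1

There are at most $T$ waiting slots, and $(1-2/T)^T\ge1/8$. Hence
$$\mathbb P(E_T)\ge T^{-15k}\exp\Big(-\ell\sum_{i=1}^k(\theta_{i-1}+\theta_i)\Big).$$

*Part (a).* Take
$$k=1,\qquad\theta_0=0,\qquad b=0,\qquad\ell=\lfloor\beta/2-15\log T\rfloor .$$
Then $\mathbb P(E_T)\ge e^{-\beta/2}$, and every slot starts with active probability at least $1/8$. Moreover, $e^{\Delta\ell/2}\ge T^{-8}e^{\beta/4}$.

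*Part (b).* Take
$$\theta_i=\frac12+\frac i{2k},\qquad b=\frac\beta2,\qquad\ell=\Big\lfloor\frac\beta{16k}\Big\rfloor\ge\frac\beta{32k}.$$
Then $\mathbb P(E_T)\ge T^{-15k}e^{-2k\ell}\ge e^{-\beta/4}=e^{-\theta_0b}$. The active probability at the start of a slot is at least $\mathbb P(E_T)$. Moreover, $e^{\Delta\ell/2}\ge e^{\beta/(128k^2)}$.

In both parts, the conditions of Appendix B.2 and of Lemmas 2, 3 and 5 hold. Embed the family by Lemma 1, choosing $\delta$ small enough that:

- $\mathcal C^*\le T^{31}$ and $\nu(r=R)\ge0.99$;
- the coupling error is at most $T^{-k-2}$ for every $N\le\max(N_0,T^{33})$.

Proposition 3 bounds the error of unguided DAS with the right schedule and $T^{33}$ particles by $1/(2T)$. The coupling shows that guidance changes this by at most $2T^{-3}$. This proves the first claim.

In the ideal family, only winners have positive final reward. So a tempering rule with at most $N_0$ particles ends with positive reward with probability at most
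$$(2/\sqrt T)^k+T^{-k-2}\le(3/\sqrt T)^k\le T^{-k/3}.\qquad∎$$

### B.5 Proof of Proposition 2

Let $M=\lfloor\sqrt\beta/2\rfloor$, and let $J$ be uniform on $\{1,\dots,M\}$. The first $T-2$ steps have signal 0.

At step $T-1$, a path joins group $j\in\{1,\dots,M\}$ with probability $e^{-j^2}$, and joins group 0 otherwise. Group $j$ has signal $2jM\le\beta/2$. At step $T$, a path in group $J$ wins with probability $e^{-M^2}$. Winners have final signal $\beta$, and all other paths have final signal 0. The winning probability is $e^{-J^2-M^2}\ge e^{-\beta/2}$.

Use temperature 0 up to step $T-2$, and $J/M$ at step $T-1$. Group $j$ then has tempered mass at most $e^{J^2-(j-J)^2}$, with equality for $j=J$. Since $\sum_{n\in\mathbb Z}e^{-n^2}<2$, group $J$ has tempered probability at least $1/2$. Lemma 2 gives
$$C_t\le4\quad(t\le T-2),\qquad C_{T-1}\le4e^{M^2},\qquad C_T\le6e^{M^2}.$$
By (1), $T\le e^{M^2/2}$. Hence $\mathcal C^*\le42e^{M^2}$ in the ideal family, and $\mathcal C^*\le50e^{M^2}$ after embedding with small $\delta$.

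Everything a rule sees before the last move is independent of $J$. Averaged over $J$, the expected number of winners is therefore at most $Ne^{-M^2}/M$. If $N\le Me^{M^2}/4$, the embedded run hits $\{r=R\}$ with probability less than $1/2$ for some $J$, although this set has target probability at least $1/2$. The overhead is therefore at least $M/200$. ∎
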